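# Minimum Congestion Redundant Assignments: A Tight Ratio for Identical Channels and a Constant Ratio for Related Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages are to be replicated over parallel channels that fail independently with given rational probabilities. With probability at least $1-\epsilon$ every message must have a copy on an active channel, and the maximum channel load is to be minimized. Fotakis and Spirakis gave a 4-approximation algorithm for identical capacities, and a logarithmic approximation algorithm for related capacities and unit size messages. For identical capacities and arbitrary message sizes, we give a 2-approximation algorithm. No smaller constant is possible unless $\mathcal P=\mathcal{NP}$. For related capacities, we give a 10-approximation algorithm for arbitrary message sizes, whose ratio is 5 when all sizes are equal. Both algorithms are deterministic, run in polynomial time, and meet the fault-tolerance constraint without any relaxation.

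**Keywords:** Approximation algorithms, replication, random faults, Hölder's inequality.

## 1 Introduction

Sending a message over several unreliable channels makes its loss less likely, but every copy uses capacity. Fotakis and Spirakis [1] formalized this trade-off as Minimum Fault-Tolerant Congestion. There are $n$ channels, and channel $i$ has capacity $c_i$ and fails independently with probability $f_i$. The task is to minimize the maximum load while delivering all messages with probability at least $1-\epsilon$.

The algorithms of [1] split the channels into disjoint groups and treat each group as one reliable machine. Obtaining a constant ratio for related capacities, by way of a suitable lower bound, is posed there as an open problem. We know of no later improvement. The table compares their ratios with ours, where $f_{\max}=\max_i f_i$.

| Capacities | Message sizes | Ratio in [1] | This paper |
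|---|---|---|---|
| identical | arbitrary | 4 | **2**, optimal unless $\mathcal P=\mathcal{NP}$ (Theorem 5.2) |
| related | equal | $2\lceil \ln(n/\epsilon)/\ln(1/f_{\max})\rceil$ | **5** (Theorem 6.3) |
| related | arbitrary | none | **10** (Theorem 6.4) |

Both of our algorithms go beyond disjoint groups. For identical capacities, we may replace two groups by three overlapping sets. For related capacities, disjoint groups can lose an unbounded factor. We therefore let the largest channels carry nested sets of the largest messages and divide only the other channels into groups. The best assignment of this shape can be found exactly. We compare it with the optimum through a new lower bound that is sensitive to the capacity of each channel.

Several ingredients come from earlier work. The logarithmic weights of channels and their grouping by the Next Fit rule of bin covering [2] follow [1], and the hardness of ratios below 2 is implicit there. We use Graham's longest-first rule [3] and dual approximation [4]. The auxiliary function in Lemma 3.1 is in the spirit of the bin packing bounds of [5]. Our lower bound for identical capacities is a case of Finner's inequality [6], which was applied to independent sets of hypergraphs in [7]. The bound for related capacities starts from Hölder's inequality for mixed norms [8]. Replica placement has also been studied with availability, rather than congestion, as the objective [9, 10].

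Section 2 gives the definitions and the hardness bound. Sections 3 and 4 show how to group identical and related channels. Sections 5 and 6 contain the approximation algorithms, and Section 7 lists open problems.

## 2 Notation and Definitions

Let $K=\{1,\dots,n\}$ be the channels, with $c_1\ge\dots\ge c_n$. Let $M=\{1,\dots,m\}$ be the messages, with sizes $s_1\ge\dots\ge s_m$. Put $P_j=s_1+\dots+s_j$ and $P_0=0$. We write $[i,l]$ for $\{i,\dots,l\}$ and $z^+$ for $\max\{z,0\}$.

A set $S\subseteq K$ is *alive* if it contains an active channel, which has probability $\Pr[S]=1-\prod_{i\in S}f_i$. The *weight* of channel $i$ is $a_i=\ln(1/f_i)$, and $a(S)=\sum_{i\in S}a_i$. The *cost* of an event of probability $R$ is $-\ln R$. Thus the cost of $S$ being alive is $g(a(S))$, where
$$g(x)=-\ln(1-e^{-x}),\qquad g(0)=\infty,\quad g(\infty)=0 .$$
The function $g$ is decreasing and convex, and $g(g(x))=x$. Integration by parts gives
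$$g(x)=\int_0^\infty(\tau-x)^+g''(\tau)\,d\tau\qquad(x>0).\tag{1}$$

### 2.1 Minimum Fault-Tolerant Congestion

**Definition 2.1** ([1]).
INSTANCE: Positive integer capacities $c_i$ and sizes $s_j$, rationals $f_i\in(0,1)$, and a rational $\epsilon$ with $\prod_i f_i\le\epsilon<1$.
FEASIBLE SOLUTION: A map $\phi:M\to2^K$ whose *reliability* $\Pr[\phi]$, the probability that all sets $\phi(j)$ are alive, is at least $1-\epsilon$.
OBJECTIVE: Minimize $\mathsf{Cong}(\phi)=\max_i\sum_{j:\,i\in\phi(j)}s_j/c_i$.

We denote an optimal assignment by $\phi^\star$ and its congestion by $\mathsf{Cong}^\star$. For identical capacities we take $c_i=1$.

The next fact also follows from the $\mathcal{NP}$-completeness of splitting the channels into two reliable groups, noted in [1].

**Proposition 2.2.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a constant ratio below 2, even for identical capacities and unit size messages.*

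*Proof.* Take an instance of the strongly $\mathcal{NP}$-complete problem 3-Partition [11], with integers $z_1,\dots,z_{3k}\in(B/4,B/2)$ of sum $kB$. Use $k$ unit messages, $f_i=(k+1)^{-z_i}$ and $\epsilon=k(k+1)^{-B}$. A 3-partition gives congestion 1, and it is feasible by the union bound. If there is no 3-partition, every assignment of congestion 1 has a message with $\sum_{i\in\phi(j)}z_i\le B-1$. That message is lost with probability at least $(k+1)^{1-B}>\epsilon$, so $\mathsf{Cong}^\star\ge2$. □

### 2.2 Partition Assignments and Combs

In a *partition assignment*, any two sets $\phi(j)$ are equal or disjoint. The following example shows that such assignments cannot give a constant ratio for related capacities.

Take $m\ge2$ unit messages and one channel of capacity $m$ that fails with probability $1/2$. Add $m$ unit capacity channels, each active with probability $m^{-2}$, and let $1-\epsilon=(1+m^{-2m})/2$. Putting all messages on the large channel and one message on each small channel is feasible and has congestion 1. A group without the large channel is alive with probability at most $1/m<1-\epsilon$. So a feasible partition assignment has a single group. That group must contain a small channel, and the congestion is $m$.

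We use the following larger class.

**Definition 2.3.** A *comb* is given by an index $h\in[1,n+1]$ and the following data.

- Each channel $i<h$ carries a prefix of $M$, and the lengths of these prefixes are non-increasing in $i$. These channels form the *spine*.
- $M$ is divided into consecutive non-empty intervals $M_1,\dots,M_k$, the *blocks*.
- $G_1,\dots,G_k$ are consecutive, possibly empty, intervals of $[h,n]$, the *groups*. Every channel of $G_t$ carries $M_t$.

All other channels are unused.

## 3 Partition of Identical Capacity Channels

In this section the channels are numbered so that $a_1\ge\dots\ge a_n$. For $1\le k\le n$ we build two families of channel sets.

**Algorithm Greedy Layout**

1. Start $k$ groups with the channels $1,\dots,k$, called their *seeds*. Add each further channel, in order, to a group of currently least weight. The result is the *plain layout*.
2. For $k\ge2$, the *triangular layout* is obtained as follows. Let $L$ be a lightest group. If all other groups are singletons, keep the plain layout. Otherwise choose a non-singleton group $G'\ne L$, and put $A=a(L\cup G')$. List the channels of $L\cup G'$ in any order. Let $X$ be the longest initial part of weight at most $A/2$, let $Y$ consist of the next channel, and let $Z$ be the rest. Replace $L$ and $G'$ by the *triangle* $X\cup Y,\ X\cup Z,\ Y\cup Z$.

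The sets of a layout are its *slots*. The reliability and the cost of a layout refer to the event that all slots are alive. Comparing weights amounts to comparing products of the $f_i$, so both layouts are computable exactly in polynomial time.

**Lemma 3.1.** *Let $S_j$, $j\in J$, be non-empty channel sets, and let $w_j>0$ satisfy $\sum_{j:\,i\in S_j}w_j\le1$ for every channel $i$. Put $W=\sum_jw_j$ and $\Gamma=\sum_jw_j\,g(a(S_j))$.*

*(a) If $2W\ge3k-1$, the plain layout has cost at most $\Gamma$.*

*(b) If $k\ge2$ and $2W\ge3k-2$, the triangular layout has cost at most $\Gamma$.*

*Proof.* A non-singleton group was a lightest group when it received its last channel. Hence

($*$) a non-singleton group has weight at most $a(L)$ without its last channel.

*The triangle.* By ($*$), and since the seed is the heaviest channel of a group, every channel of $L\cup G'$ has weight at most $a(L)\le A/2$. So each of $X,Y,Z$ has weight at most $A/2$. The triangle has a dead slot exactly when at least two of $X,Y,Z$ are dead. This has probability
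$$e^{-A}\big(e^{a(X)}+e^{a(Y)}+e^{a(Z)}-2\big)\le e^{-A}\big(2e^{A/2}-1\big)=1-\big(1-e^{-A/2}\big)^2,$$
where we bounded the exponential by its chord on $[0,A/2]$. Thus the triangle has cost at most $2g(A/2)$.

Let $\lambda_1,\dots,\lambda_k$ be the group weights, with $a(L)$ and $a(G')$ both replaced by $A/2$ if a triangle is formed. The layout has cost at most $\sum_lg(\lambda_l)$. By (1), it suffices to prove for each $\tau>0$ that
$$D:=\sum_l(\tau-\lambda_l)^+\ \le\ \sum_jw_j(\tau-a(S_j))^+.\tag{2}$$
We may assume $D>0$, so that $a_k\le a(L)<\tau$. Put $\beta=\min\{\tau/2,\ \tau-a_k\}$ and
$$y_i=\min\{a_i,\beta\}+\min\{\beta,(a_i-\tau+\beta)^+\},\qquad y(S)=\sum_{i\in S}y_i .$$
Note that $y_i\le\min\{a_i,2\beta\}$.

*The right side of (2).* Every set $S$ satisfies $y(S)+(\tau-a(S))^+\ge2\beta$. Indeed, suppose $y(S)<2\beta$. Then $S$ has at most one channel of weight at least $\beta$. Such a channel has $a_i<\tau$, so $y_i\ge a_i-\tau+2\beta$. All other channels of $S$ have $y_i=a_i$, and $\tau\ge 2\beta$. Hence $y(S)\ge a(S)-\tau+2\beta$, as claimed. Summing with the coefficients $w_j$, the right side of (2) is at least $2\beta W-y(K)$. It remains to show that $y(K)+D\le2\beta W$.

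*The left side of (2).* Every set $G$ that contains a seed satisfies
$$y(G)\le a(G)-\tau+2\beta.\tag{3}$$
This is clear if $\beta=\tau/2$. Otherwise the seed $i$ has $a_i\ge a_k=\tau-\beta$, so $y_i\le a_i-\tau+2\beta$, and (3) follows.

Define the *excess* of a group $G$ from step 1 as $y(G)+(\tau-a(G))^+-2\beta$. By (3), the excess is at most 0 if $a(G)\le\tau$, and in particular for $L$. It is therefore at most 0 for every singleton, since $y_i\le2\beta$.

Every other group has excess at most $\beta$. Without its last channel it has $y$-value below $2\beta$, by ($*$) and (3). The last channel has $a_i\le a_k\le\tau-\beta$, so $y_i\le\beta$.

For the plain layout we obtain $y(K)+D\le2\beta k+\beta(k-1)=\beta(3k-1)$, which proves (a). For (b) we show $y(K)+D\le\beta(3k-2)$ in three cases.

- If no triangle is formed, all excesses are at most 0, and $2k\le3k-2$.
- If $A/2<\tau$, then (3) gives $y(L)+y(G')+2(\tau-A/2)\le4\beta$. Each of the other $k-2$ groups has excess at most $\beta$.
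- If $A/2\ge\tau$, then $D$ comes entirely from the other $k-2$ groups, so one of them has weight below $\tau$. That group and $L$ have excess at most 0, and the remaining $k-2$ groups have excess at most $\beta$. □

## 4 Partition of Related Capacity Channels

The procedure of this section is used only in the analysis. Let $u_1\ge\dots\ge u_n>0$ be real numbers, which will be scaled capacities. For a *rate* $\gamma\in(0,\infty)$ and $U\subseteq K$, define
$$x_i(\gamma)=\min\Big\{1,\frac{a_i}{g(u_i\gamma)}\Big\},\qquad V(U,\gamma)=\sum_{i\in U}u_i\,x_i(\gamma),$$
and put $x_i(\infty)=1$. Informally, $x_i(\gamma)$ is the fraction that channel $i$ supplies of a group whose cost per unit of capacity is $\gamma$. The function $x_i$ is continuous and non-decreasing. It tends to 0 as $\gamma\to0$ and equals 1 for large $\gamma$.

**Procedure Next Fit.** We are given an index $h$, a number $b_0$ with $b_0\ge u_i$ for all $i\ge h$, and rates $\infty\ge r_1\ge r_2\ge\dots>0$. Step $t$ is as follows.

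1. If $r_t=\infty$, put $G_t=\emptyset$ and $b_t=b_{t-1}$.
2. Otherwise let $G_t$ be the shortest interval that begins at the first unused channel of $[h,n]$ and has $\sum_{i\in G_t}x_i(r_t)\ge1$, provided that one exists. Let $b_t=\min_{i\in G_t}u_i$.

We have $b_0\ge b_1\ge\cdots$, and $u_i\le b_{t-1}$ for every channel of $[h,n]$ that is unused before step $t$. Put $B_t=b_1+\dots+b_{t-1}$.

**Lemma 4.1.** *(a) Every completed step satisfies $g(a(G_t))\le r_tb_{t-1}$.*

*(b) Suppose that steps $1,\dots,t-1$ are completed and $r_t<\infty$. Let $Q\subseteq[h,n]$ be a set of unused channels with $\sum_{i\in Q}x_i(r_t)<1$. Then*
$$V(G_1\cup\dots\cup G_{t-1}\cup Q,\ r_t)\le b_0+2B_t ,$$
*and, if $t\ge2$, also $V(G_2\cup\dots\cup G_{t-1}\cup Q,\ r_t)\le2B_t$.*

*Proof.* Part (a) is trivial for $r_t=\infty$. Otherwise every $i\in G_t$ has $a_i\ge x_i(r_t)g(u_ir_t)\ge x_i(r_t)g(b_{t-1}r_t)$. Sum over $G_t$ and apply $g$.

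For (b), let $l<t$ with $G_l\neq\emptyset$. The values $x_i(r_l)$ of all but the last channel of $G_l$ sum to less than 1. Hence $V(G_l,r_t)\le V(G_l,r_l)\le b_{l-1}+b_l$. This bound also holds for empty groups, and $V(Q,r_t)\le b_{t-1}$. Adding these bounds gives both claims. □

## 5 Assignments on Identical Capacity Channels

For an integer $T\in[s_1,P_m]$, call message $j$ *large* if $s_j>T/2$.

**Algorithm Layout and Pack, with guess $T$**

1. Let $W\ge1$ be the maximum of $P_m/T$ and the number of large messages. Let $k\geq 1$ be the integer with $3k-2<2W\le3k+1$. Reject if $k>n$.
2. Take the plain layout if $2W\ge3k-1$. Otherwise $k\ge2$, and we take the triangular layout. Reject if the layout has reliability below $1-\epsilon$.
3. Place the large messages, at most two in each ordinary group and at most one in each slot of the triangle.
4. Place each remaining message in an ordinary group whose load stays at most $2T$. If there is none, use a least loaded slot of the triangle.

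A message placed in a slot is copied to all channels of that slot. The analysis uses the following case of Finner's inequality [6], whose proof is included in Section 6.1.

**Lemma 5.1.** *Under the hypotheses of Lemma 3.1, the event that all $S_j$ are alive has cost at least $\sum_jw_j\,g(a(S_j))$.*

**Theorem 5.2.** *For identical capacities and arbitrary message sizes, Layout and Pack with binary search on $T$ is a polynomial-time 2-approximation algorithm for Minimum Fault-Tolerant Congestion.*

*Proof.* *Feasibility:* An accepted guess gives a feasible assignment by step 2. We show that every $T\ge\mathsf{Cong}^\star$ is accepted.

Let $S_j=\phi^\star(j)$. If $W=P_m/T$, take $w_j=s_j/T$ for all messages. Otherwise take $w_j=1$ for the large messages only, noting that no channel of $\phi^\star$ carries two of them. In both cases the hypotheses of Lemma 3.1 hold with total $W$. In particular $W\le n$, so either $k=1$ or $k\le(3k-2)/2<n$. By Lemma 5.1, $\Gamma\le-\ln(1-\epsilon)$. By Lemma 3.1, the chosen layout has reliability at least $1-\epsilon$.

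*Performance:* We show that an accepted guess gives congestion at most $2T$.

Suppose first that there is no triangle. There are at most $W\le(3k+1)/2\le2k$ large messages, so step 3 succeeds. If a message of size $s\le T/2$ fitted in no group, then
$$P_m>k(2T-s)+s\ge(3k+1)T/2\ge WT,$$
which contradicts the definition of $W$.

Now suppose that there is a triangle. Then $W<(3k-1)/2\le2k-1$, so step 3 succeeds. Let $p\le q\le r$ denote the current loads of the three slots of the triangle. Step 4 preserves the inequality $r\le\max\{T,\ p+T/2\}$, which holds after step 3.

Each channel of the triangle lies in two slots. So inserting a message of size $s\le T/2$ can overload a channel only if $p+s+r>2T$. By the preserved inequality, this requires $p>T/2$, and hence $q>T/2$. Then $p+q+r+s>5T/2$. Each of the $k-2$ ordinary groups has load above $3T/2$, because the message did not fit there. Therefore $P_m>(3k-1)T/2>WT$, again a contradiction.

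*Complexity:* The reliability of a layout is a product of explicit rational numbers, so each guess takes polynomial time. The optimum is an integer in $[s_1,P_m]$. Binary search finds an accepted $T$ such that $T=s_1$ or $T-1$ is rejected. In either case $T\le\mathsf{Cong}^\star$. □

## 6 Assignments on Related Capacity Channels

The algorithm Best Comb returns a feasible comb of minimum congestion. A feasible comb exists, since all messages may be put on all channels.

**Lemma 6.1.** *Best Comb can be implemented in polynomial time.*

*Proof.* The congestion of a comb is one of the numbers $(P_j-P_{j'})/c_i$. For each such number $\Lambda$ and each $h$, we compute a most reliable comb of congestion at most $\Lambda$.

Adding copies cannot reduce reliability, so let each spine channel $i$ carry all $j$ with $P_j\le\Lambda c_i$. The spine channels that carry message $j$ are then $1,\dots,d_j$, where $d_0:=h-1\ge d_1\ge\dots\ge d_m$.

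Consider all ways to divide $[1,j]$ into blocks and to give them consecutive groups ending at position $l\in[h-1,n]$, with loads at most $\Lambda$. Let $Z(j,l)$ be the largest probability that the messages $1,\dots,j$ are delivered, given that the channels $1,\dots,d_j$ fail. Then $Z(0,l)=1$, and
$$Z(j,l)=\max_{j',\,l'}\ \Pr\big[[l'+1,l]\big]\cdot\big(1-F+F\,Z(j',l')\big),\qquad F=\prod_{d_j<i\le d_{j'}}f_i .$$
The maximum is over $0\le j'<j$ and $h-1\le l'\le l$ such that $l'=l$ or $P_j-P_{j'}\le\Lambda c_l$.

To justify the recurrence, note that under the conditioning message $j$ is delivered exactly when the last group is alive. In that case the whole last block is delivered. Independently, any active channel of $[d_j+1,d_{j'}]$ delivers all of $[1,j']$. If there is no such channel, we are in the situation of state $(j',l')$.

The best overall reliability is $1-F+F\max_lZ(m,l)$ with $F=\prod_{i\le d_m}f_i$. Every value computed is the probability of an event determined by the channels. Its denominator divides the product of the denominators of the $f_i$, so exact arithmetic takes polynomial time. □

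It remains to show that good combs exist. We use the following lower bound, proved in Section 6.1, with $u_i$ and $V$ as in Section 4.

**Lemma 6.2.** *Let $S_j$, $j\in J$, be possibly empty channel sets, and let $w_j>0$ satisfy $\sum_{j:\,i\in S_j}w_j\le u_i$ for every $i$. Let $R$ be the probability that all $S_j$ are alive. There is a non-increasing function $\mu\ge0$ such that $-\ln R\ge\int_0^\infty\mu(\gamma)\,d\gamma$ and*
$$\mu(\gamma)\ge\sum_{j\in J'}w_j-V(U,\gamma)$$
*whenever $J'\subseteq J$ and $S_j\subseteq U$ for all $j\in J'$.*

**Theorem 6.3.** *For related capacities and messages of equal size, Best Comb is a polynomial-time 5-approximation algorithm for Minimum Fault-Tolerant Congestion.*

*Proof.* Let $s$ be the common size, and put $u_i=\lfloor \mathsf{Cong}^\star c_i/s\rfloor$. Channel $i$ carries at most $u_i$ messages in $\phi^\star$, so we may delete the channels with $u_i=0$. We construct a comb, at least as reliable as $\phi^\star$, in which channel $i$ carries at most $5u_i$ messages.

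The spine consists of the channels with $5u_i\ge m$, and each of them carries all messages. Let $U=[h,n]$ be the other channels. If a spine channel is active, the comb delivers everything. So it suffices to compare the two assignments given that the whole spine fails. Let $R^\star$ be the conditional reliability of $\phi^\star$. If $R^\star=0$, one block with an empty group suffices.

Otherwise every message has a copy in $U$, so $\sum_{i\in U}u_i\ge m$. By continuity there is a finite $\gamma$ with $V(U,\gamma)=3m/5$. Lemma 6.2, with $S_j=\phi^\star(j)\cap U$ and $w_j=1$, gives $-\ln R^\star\ge2\gamma m/5$.

Run Next Fit from $h$, with $b_0=u_h<m/5$ and all rates equal to $\gamma$. Give $G_t$ the next $5b_t$ messages, or all that remain. If messages remain before step $t$, then $B_t<m/5$. If that step could not be completed, Lemma 4.1(b) would give $V(U,\gamma)\le b_0+2B_t<3m/5$. Hence all messages are placed, say after $k$ steps. By Lemma 4.1(a), the groups have total cost at most $\gamma(b_0+B_k)<2\gamma m/5\le-\ln R^\star$. □

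With arbitrary sizes, a channel may be too small for some messages. We handle this by giving lower rates to later blocks.

**Theorem 6.4.** *For related capacities and arbitrary message sizes, Best Comb is a polynomial-time 10-approximation algorithm for Minimum Fault-Tolerant Congestion.*

*Proof.* Put $u_i=\mathsf{Cong}^\star c_i$. In $\phi^\star$, channel $i$ carries total size at most $u_i$. We construct a comb $\phi$ with $\Pr[\phi]\ge\Pr[\phi^\star]$ in which channel $i$ carries total size at most $10u_i$. Call channel $i$ *big* if $u_i\ge s_1$, and let $[1,n_0]$ be the set of big channels.

*Rates:* For each message $j$, let
$$U_j=\{i:\ s_j\le u_i<P_j/5\}.$$
Say that $j$ is *short at* $\gamma$ if $V(U_j,\gamma)<\frac23P_j$. Let $\gamma_j\in(0,\infty]$ be the supremum of the rates at which some $j'\ge j$ is short. Then $\gamma_1\ge\gamma_2\ge\cdots$, and $\gamma_1=\infty$ because $U_1=\emptyset$. By monotonicity and continuity of $V$:

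- (R1) If $\gamma<\gamma_j$, then some $j'\ge j$ is short at $\gamma$.
- (R2) If $\gamma_j<\infty$, then $V(U_j,\gamma_j)\ge\frac23P_j$.

*The spine:* If $5u_i<P_m$, let $p(i)$ be the least $j$ with $P_j>5u_i$. Call a big channel $i$ *rich* if $p(i)$ is defined and
$$V\big([i,n_0],\gamma_{p(i)}\big)\ge\tfrac{20}{9}u_i .$$
If there is a rich channel, let $h$ be the first one, and put $b_0=u_h$ and $p^\star=p(h)$. Here $p^\star\ge2$, since $P_1\le u_h$. If there is none, put $h=n_0+1$, $b_0=s_1$ and $p^\star=1$.

In both cases $b_0\ge s_1$, and $u_i\ge b_0\ge u_l$ whenever $i<h\le l$. Each spine channel $i<h$ carries all messages $j$ with $P_j\le10u_i$.

*The blocks:* Run Next Fit from $h$ while unplaced messages remain. At step $t$, let $j_t$ be the first message not yet in a block, and use the rate
$$r_t=\gamma_{\max\{j_t,\,p^\star\}} .$$
Let $M_t$ be the longest interval of messages that starts at $j_t$ and has total size at most $10b_t$.

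We claim that every step can be completed with $b_t\ge s_{j_t}$, so that $M_t\ne\emptyset$. Suppose this holds before step $t$. For $l<t$, the size of $M_l$ together with the next message exceeds $10b_l$, and that message has size at most $b_l$. Therefore
$$B_t<P_{j_t}/9,\qquad\text{and}\qquad 10b_{t-1}<P_{j_t}\ \text{ if }t\ge2.\tag{4}$$

If $r_t=\infty$, then all earlier rates are infinite, and $b_t=b_0\ge s_1$. So let $r_t<\infty$, and write $j=j_t$. Let $Q$ be the set of unused channels $i\ge h$ with $u_i\ge s_j$. It is an initial interval of the unused channels, so it suffices to show $\sum_{i\in Q}x_i(r_t)\ge1$. Suppose not.

*Case 1: $j<p^\star$.* Then $h$ is rich, $r_t=\gamma_{p(h)}$ and $P_j\le5u_h$. All of $[h,n_0]$ lies in $G_1\cup\dots\cup G_{t-1}\cup Q$. By Lemma 4.1(b) and (4),
$$V([h,n_0],r_t)\le u_h+2B_t<\tfrac{19}{9}u_h ,$$
which contradicts the richness of $h$.

*Case 2: $j\ge p^\star$.* Then $r_t=\gamma_j$, and $t\ge2$ because $\gamma_1=\infty$. Let $U'=U_j\setminus(G_2\cup\dots\cup G_{t-1}\cup Q)$. By (R2), Lemma 4.1(b) and (4),
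$$V(U',r_t)\ge\tfrac23P_j-2B_t>\tfrac49P_j .$$
Every channel of $U'$ lies in the spine or in $G_1$. All these channels are big, since $G_1$ is empty or $b_1\ge s_1$.

Let $i=\min U'$. Since $i\in U_j$, we have $5u_i<P_j$. Hence $p(i)\le j$ and $\gamma_{p(i)}\ge r_t$. It follows that
$$V\big([i,n_0],\gamma_{p(i)}\big)\ge V(U',r_t)>\tfrac49P_j>\tfrac{20}{9}u_i .$$
So $i$ is rich, which forces $i\ge h$ and $U'\subseteq G_1$. But then minimality of $G_1$ gives $V(U',r_t)\le u_i\sum_{l\in G_1}x_l(r_1)<2u_i$, a contradiction.

This proves the claim. The resulting comb $\phi$ has the required loads.

*Feasibility:* For $i<h$, let $E_i$ be the event that $i$ is the first active channel. Let $E_h$ be the event that the whole spine fails. These events partition the probability space. Let $R_i$ and $R_i^\star$ be the reliabilities of $\phi$ and $\phi^\star$ given $E_i$. We prove $R_i\ge R_i^\star$ for every $i\le h$.

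If $i=h$ and there is no rich channel, then all big channels fail. So $\phi^\star$ loses message 1, and $R_h^\star=0$. We exclude this case from now on. In particular, $b_0=u_h$ when $i=h$.

For $i<h$, let $I$ index the blocks that contain a message $j$ with $P_j>10u_i$. For $i=h$, let $I$ index all blocks. Given $E_i$, the comb delivers everything if the groups $G_t$, $t\in I$, are alive. These groups are disjoint and independent of $E_i$. By Lemma 4.1(a),
$$-\ln R_i\le\sum_{t\in I}r_tb_{t-1}=\int_0^\infty\nu(\gamma)\,d\gamma,\qquad\text{where }\ \nu(\gamma)=\sum_{t\in I:\ r_t>\gamma}b_{t-1}.$$

For $i<h$, let $J$ be the set of messages that $\phi^\star$ does not put on channel $i$. For $i=h$, let $J=M$. Put $S_j=\phi^\star(j)\cap[i,n]$ and $w_j=s_j$ for $j\in J$. Then $R_i^\star$ equals the unconditional probability that all these sets are alive. Let $\mu$ be the function given by Lemma 6.2. It suffices to show $\mu(\gamma)\ge\nu(\gamma)$ for all $\gamma$.

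Fix $\gamma$ with $\nu(\gamma)>0$, and let $t$ be the last index of $I$ with $r_t>\gamma$. By (R1), some message $j\ge\max\{j_t,p^\star\}$ is short at $\gamma$. We first check that
$$P_j>5u_i.\tag{5}$$
For $i=h$ this follows from $j\ge p(h)$. For $i<h$ we have $1\notin I$, because $M_1$ has size at most $10b_1\le10u_i$. So $t\ge2$, and $t\in I$ together with (4) gives $10u_i<P_{j_t}+10b_t<2P_{j_t}\le2P_j$.

Let $J'=J\cap[1,j]$. If $j'\in J'$ and $l\in S_{j'}$, then $s_j\le s_{j'}\le u_l\le u_i<P_j/5$. Hence $S_{j'}\subseteq U_j$. We now apply Lemma 6.2 with $U=U_j$, using that $j$ is short.

- If $i<h$, the messages of $J'$ have total size at least $P_j-u_i$, so $\mu(\gamma)\ge P_j/3-u_i$. Since $1\notin I$, we have $\nu(\gamma)\le B_t$.
- If $i=h$, then $\mu(\gamma)\ge P_j/3$ and $\nu(\gamma)\le u_i+B_t$.

In both cases, (4) and (5) give
$$\mu(\gamma)-\nu(\gamma)\ge\frac{P_j}{3}-u_i-B_t>\Big(\frac13-\frac15-\frac19\Big)P_j>0 .$$
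Thus $\Pr[\phi]\ge\Pr[\phi^\star]\ge1-\epsilon$, and Lemma 6.1 completes the proof. □

### 6.1 The Proofs of Lemmas 5.1 and 6.2

Define $\psi(\emptyset)=\infty$. For $S\ne\emptyset$, put $i=\min S$ and $S'=S\setminus\{i\}$, and define $\psi(S)$ by
$$g\big(u_i\psi(S)\big)=a_i+g\big(u_i\psi(S')\big).\tag{6}$$
Equivalently, $e^{-u_i\psi(S)}=1-f_i+f_ie^{-u_i\psi(S')}$.

*Step 1: a product bound.* Under the hypotheses of Lemma 6.2,
$$R\le\exp\Big(-\sum_{j\in J}w_j\psi(S_j)\Big).\tag{7}$$
This is Hölder's inequality for mixed norms [8] in the form that we need. We prove it by induction on the number of channels. With no channels, both sides equal 1 if $J=\emptyset$, and both equal 0 otherwise.

Let $J_1=\{j:1\in S_j\}$, and put $z_j=e^{-u_1\psi(S_j\setminus\{1\})}$ for $j\in J_1$. Condition on the state of channel 1 and apply the induction hypothesis in both cases. This gives
$$R\le\exp\Big(-\sum_{j\notin J_1}w_j\psi(S_j)\Big)\cdot\Big(1-f_1+f_1\prod_{j\in J_1}z_j^{\,w_j/u_1}\Big).$$
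The exponents $w_j/u_1$ sum to at most 1. By Hölder's inequality on the two states of channel 1, the last factor is at most
$$\prod_{j\in J_1}(1-f_1+f_1z_j)^{w_j/u_1}=\prod_{j\in J_1}e^{-w_j\psi(S_j)}.$$
This proves (7). If all $u_i=1$, then (6) gives $\psi(S)=g(a(S))$, and (7) is Lemma 5.1.

*Step 2: a monotonicity property.* For $0<\gamma\le\eta<\infty$, the ratio $g(u\eta)/g(u\gamma)$ is non-increasing in $u>0$.

Its logarithmic derivative with respect to $\ln u$ is $H(u\gamma)-H(u\eta)$, where $H(x)=-xg'(x)/g(x)$. With $q=e^{-x}$ we have
$$H(x)=\frac{\ell(1-q)}{\ell(q)},\qquad\text{where }\ \ell(q)=\frac{-\ln(1-q)}{q}=\sum_{k\ge0}\frac{q^k}{k+1}.$$
Since $\ell$ is positive and increasing, $H$ is increasing in $x$. The property follows.

*Step 3: a linear criterion.* Fix $\gamma\in(0,\infty)$ and put $\sigma(S)=\sum_{i\in S}a_i/g(u_i\gamma)$. We claim that
$$\sigma(S)\le1\quad\text{implies}\quad\psi(S)\ge\gamma .$$
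This is clear for $S=\emptyset$. For non-empty $S$ with $\sigma(S)\le1$ and $i=\min S$, we prove by induction on $|S|$ the stronger statement
$$g(u_i\psi(S))\le\sigma(S)\,g(u_i\gamma).$$
For a singleton it holds with equality. Otherwise let $i'=\min S'$, so that $u_{i'}\le u_i$. By induction $\psi(S')\ge\gamma$. Step 2 and the induction hypothesis give
$$\frac{g(u_i\psi(S'))}{g(u_i\gamma)}\le\frac{g(u_{i'}\psi(S'))}{g(u_{i'}\gamma)}\le\sigma(S').$$
Adding $a_i/g(u_i\gamma)$ and using (6) completes the induction.

*Step 4: counting.* Let $\mu(\gamma)=\sum_{j:\,\psi(S_j)\ge\gamma}w_j$. This function is non-negative and non-increasing, and (7) says that $-\ln R\ge\int_0^\infty\mu(\gamma)\,d\gamma$.

If $\psi(S_j)<\gamma$, then $\sigma(S_j)>1$ by Step 3, and therefore $\sum_{i\in S_j}x_i(\gamma)\ge1$. For $J'$ and $U$ as in Lemma 6.2, we obtain
$$\sum_{j\in J':\ \psi(S_j)<\gamma}w_j\ \le\ \sum_{j\in J'}w_j\sum_{i\in S_j}x_i(\gamma)\ \le\ \sum_{i\in U}u_ix_i(\gamma)=V(U,\gamma).$$
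The remaining members of $J'$ are counted by $\mu(\gamma)$. This proves Lemma 6.2. □

## 7 Open Problems

For related capacities a gap remains. Assuming $\mathcal P\ne\mathcal{NP}$, the best achievable ratio lies between 2 and 10, and between 2 and 5 for equal sizes. We do not know whether 2 can be achieved, and we do not claim that our analysis of Best Comb is tight.

Our lower bounds rely on independence. It would be interesting to obtain constant ratios under correlated faults, for example when channels share hardware in a hierarchy as in [10]. The question raised in [1] about the exact complexity class of the problem is not addressed here.
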